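# Nesting Doubles the Tower for Stack-Aware Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic sHCTL\* of Bajwa, Zhang, Chadha and Viswanathan compares executions of a pushdown system that share a stack access pattern. The pattern is chosen once, at the top of a formula. Model checking is $k$-EXPTIME-complete for formulas of level $k$, where the level roughly counts alternating groups of path quantifiers. We determine what happens when closed formulas, each of level at most $k$, are nested inside one another. On finite-state systems such nesting is free. On pushdown systems it doubles the height of the tower. If every nested formula chooses a new pattern, model checking is $2k$-EXPTIME-complete. If nested formulas inherit the pattern, as they do within sHCTL\*, it is $(2k+1)$-EXPTIME-complete. The lower bounds need only one nested formula, and the upper bounds hold at every nesting depth. Fixing the formula saves exactly one exponential in the worst case.

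## 1 Introduction

HyperLTL and HyperCTL\* [7] express security requirements that relate several executions of a program. Recursive programs are modeled by pushdown systems, for which these logics have undecidable model checking problems [13]. Bajwa et al. [2] recover decidability by comparing only executions that push and pop at the same moments. A sentence $E\psi$ of their logic sHCTL\* selects a *stack access pattern* and evaluates the HyperCTL\* formula $\psi$ on the executions with that pattern. Their problem is $k$-EXPTIME-complete at formula complexity $2k-1$, which we call *level* $k$. This is only slightly above the $(k-1)$-EXPSPACE bound for finite-state systems [10].

Branching-time specifications are usually built by using one closed formula as an atom of another. On a finite-state system this costs nothing, since the inner formula can be evaluated at every state in advance. This suggests two improvements of [2]. One could allow $E$ inside formulas, so that a hyperproperty can be required of any configuration. One could also stop charging, in the complexity bound, for closed subformulas that sHCTL\* already permits. We determine how far each improvement is possible.

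**Our contributions.** We consider two kinds of nested formula, under the usual convention that temporal operators occur below a path quantifier.

- A *block* is a closed formula $E\psi$. It chooses a new pattern. Allowing nested blocks gives a logic nsHCTL\* that contains both sHCTL\* and CTL\*.
- A *component* is a closed subformula $\exists\pi.\psi$ of an sHCTL\* sentence. It inherits the pattern.

The level of a block or component is computed with those inside it counted as atoms. The *weight* of a sentence is the largest number that is either a single level or the sum of the levels of two formulas, one inside the other. For fixed $H,k\geq1$, model checking is complete for the following classes.

| Sentences, of any nesting depth | Sentence in the input | Hardest fixed sentence |
|---|---|---|
| nsHCTL\*, block weight $\le H$ ($H\ge2$) | $H$-EXPTIME | $(H-1)$-EXPTIME |
| nsHCTL\*, all blocks of level $\le k$ | $2k$-EXPTIME | $(2k-1)$-EXPTIME |
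| sHCTL\*, component weight $\le H$ | $(H+1)$-EXPTIME | $H$-EXPTIME |
| sHCTL\*, all components of level $\le k$ | $(2k+1)$-EXPTIME | $2k$-EXPTIME |

Thus the closeness of the pushdown and finite-state bounds does not survive a single nesting, but further nesting adds nothing. For the last two rows (with $H\geq 2$), the bound of [2] is non-elementary. We also obtain, for each $k\ge2$, a fixed sHCTL\* sentence of level $k$ whose model checking problem is $(k-1)$-EXPTIME-complete. This matches an upper bound noted in a footnote of [2], whose hardness proof uses growing formulas.

The upper bounds separate the size of an automaton from the number of states it can enter on an unmatched return. Inner formulas increase the size, but we prevent them from increasing the second number, and only that number is passed to enclosing formulas. For the lower bounds, an inner formula verifies long counters on the stack, and an outer formula uses them to build longer ones.

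**Related work.** The closest results are [2] and Bozzelli's theorem that pushdown model checking is 2-EXPTIME-complete for CTL\* and EXPTIME-complete for a fixed CTL formula [5]. LTL model checking is EXPTIME-complete [3], so at level one nesting costs one exponential. Our results show that the general rule is doubling.

Storing the truth of inner formulas on the stack is the method of regular valuations [9]. Iterating it directly gives a tower that grows with the nesting depth. Walukiewicz [16] and Bozzelli [5] avoid this growth for CTL and CTL\*, where no formula relates two paths. Their lower bounds also inspect a stack by branching off and popping it. We combine that idea with counters in the style of Sistla, Vardi and Wolper [14]. Our automaton for a path quantifier adapts the product construction of [2].

Other decidable hyperlogics with a stack are those of Gutsfeld, Müller-Olm and Ohrem [11] and of Kuske, Winter and Zimmermann [12]. Both are prenex linear-time logics, in which this nesting does not arise.

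## 2 Motivation

**Hyperproperties of configurations.** Let $\mathsf{NI}$ be the $\forall\exists$ formula for noninference, and let $A$ be the dual of $E$. In [2], $A\,\mathsf{NI}$ expresses noninference against an attacker who observes the stack size. A program may be allowed to leak during initialization, provided that it always reaches a configuration from which it is secure. We write this as
$$A\,\forall\pi.\ \mathsf F\,[A\,\mathsf{NI}]_\pi .$$
The inner $A$ ranges over all patterns available from the current configuration of $\pi$, including those that $\pi$ does not follow.

**Nested blocks add expressive power.** Let $\mathcal P_1$ have internal transitions $s_0\to s_1$, $s_1\to u$, $u\to u$ and $t\to t$, and a call from $s_1$ to $t$. The proposition $a$ holds only at $t$. Obtain $\mathcal P_2$ by splitting $s_1$ into two successors of $s_0$, one for each outgoing transition.

Both systems have the same two patterns. Each pattern has one path, with the same labels in both systems, so they satisfy the same sHCTL\* sentences. However, only $\mathcal P_1$ satisfies $A\,\forall\pi.\,\mathsf X[E\,\exists\pi'.\,\mathsf F a_{\pi'}]_\pi$.

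**Blocks must be closed.** If a variable could be used across an $E$, then $E\exists\pi.\,E\exists\pi'.\,\psi$ would compare two arbitrary executions. Model checking such formulas is undecidable [13].

## 3 Nested Stack-Aware Hyper Computation Tree Logic (nsHCTL\*)

We write $w(t)$ for the letter of $w$ at position $t\geq0$, and $w[t:]$ for the suffix starting there. Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The class $h$-EXPTIME is deterministic time $\exp_h(\mathrm{poly})$. Hardness is under polynomial-time many-one reductions.

### 3.1 Pushdown Systems

A pushdown system $\mathcal P$ has a finite set $S$ of control states labeled by propositions, a finite stack alphabet $\Gamma$, and an initial state $s_{\rm in}$. A transition changes the control state and either pushes a symbol ($\mathsf{call}$), pops a specified symbol ($\mathsf{ret}$), or leaves the stack alone ($\mathsf{int}$).

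Configurations are pairs $(s,\alpha)\in S\times\Gamma^*$, with the top of the stack on the left. The initial configuration is $c_{\rm in}=(s_{\rm in},\varepsilon)$. A *path* is an infinite sequence of configurations joined by transitions. Its *pattern* is the sequence of types of these transitions. Step $t$ leads from time $t$ to time $t+1$.

### 3.2 Syntax of nsHCTL\*

$$\theta::=E\psi\mid\neg\theta\mid\theta\vee\theta\qquad\quad
\psi::=a_\pi\mid[E\psi]_\pi\mid\neg\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\exists\pi.\psi$$

In each $E\psi$, the formula $\psi$ is *closed*: it has no free path variable. Every temporal operator of $\psi$ must lie below a path quantifier of $\psi$. (This convention is stated in [2] for $\mathsf U$; we also apply it to $\mathsf X$.) Other connectives are the usual abbreviations, and $[A\psi]_\pi$ means $\neg[E\neg\psi]_\pi$. We call $[E\psi]_\pi$ a *test*. The sentences without tests form sHCTL\*.

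**Definition 1 (Level).** Count tests as atoms. Let $\mathcal T_0$ be the set of formulas without path quantifiers. For $k\ge1$, let $\mathcal E_k$ be the closure of $\mathcal T_{k-1}$ under $\exists,\vee,\mathsf X$, and let $\mathcal T_k$ be the closure of $\mathcal E_k$ under $\neg,\vee,\mathsf X,\mathsf U$. The *level* of $\psi$, and of $E\psi$, is the least $k\geq1$ with $\psi\in\mathcal E_k$.

Without tests, $E\psi$ has level $k$ exactly when its formula complexity in [2] is $2k-1$.

**Definition 2 (Weight).** A *block* is an occurrence of a formula $E\psi$. The *block weight* of a sentence is the maximum of the levels of its blocks and of the sums of the levels of two blocks, one properly inside the other at any depth.

A *component* of an sHCTL\* sentence is an occurrence of a closed subformula $\exists\pi.\psi$. Its level is computed with the components properly inside it counted as atoms. The *component weight* is defined from these levels in the same way.

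### 3.3 Semantics of nsHCTL\*

An *environment* is a tuple $(\sigma_0,\dots,\sigma_r)$ of paths with a common pattern. For $i\geq1$, the path $\sigma_i$ interprets the $i$th quantified variable $\pi_i$. The path $\sigma_0$ only supplies a starting configuration and a pattern.

- The atom $a_{\pi_i}$ holds if $a$ labels $\sigma_i(0)$.
- The test $[E\psi]_{\pi_i}$ holds if $\sigma_i(0)\models E\psi$.
- Boolean and temporal operators have their usual meaning, with all paths advancing together.
- The formula $\exists\pi_{r+1}.\psi$ holds if $\psi$ holds after appending some path that starts at $\sigma_r(0)$ and has the common pattern.

We write $c\models E\psi$ if $\psi$ holds in $(\sigma_0)$ for some path $\sigma_0$ from $c$. Sentences are evaluated at $c_{\rm in}$. On sHCTL\* this agrees with [2]. The truth of a closed formula depends only on $\sigma_r(0)$ and the pattern.

## 4 A Decision Procedure for Nested Formulas

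Fix a bound $H$ on the weight. Let $n\geq2$ bound the size of $\mathcal P$, and let $m$ be the size of the sentence. A quantity is *$h$-bounded* if it is at most $\exp_h(n^{cm})$, where $c$ depends only on $H$. If $x$ is $h$-bounded, then so are $mx$ and $\mathrm{poly}(x)$, and $2^x$ is $(h+1)$-bounded. For $h\ge1$, the power $x^m$ is also $h$-bounded.

### 4.1 Automata on Pushdown Alphabets

Each letter of a pushdown alphabet is a call, a return or an internal letter. A nondeterministic visibly pushdown Büchi automaton (NVPA) pushes on calls, pops on returns, and leaves its stack unchanged otherwise [1]. It may also read a return on the empty stack, by a transition that we call a *$\bot$-return*. We allow several initial states. The *size* of an NVPA is its number of states and stack symbols. Acceptance *from a state* always starts with the empty stack.

An LTL formula *over* NVPAs uses them as atoms. Such an atom holds at a position if the automaton accepts the suffix starting there.

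**Theorem 1 ([1,4]).**

(a) Emptiness of an NVPA, and of the intersection of two NVPAs, is decidable in polynomial time.

(b) An LTL formula $\varphi$ over NVPAs of total size $M$ has an equivalent NVPA of size $2^{\mathrm{poly}(M+|\varphi|)}$. It can be built in time polynomial in this bound and the alphabet size.

Part (b) is used in the same way in [2]. One translates the atoms into alternating jump automata with polynomially many states, applies the connectives, and translates back [4]. Letters with identical transitions in all the atoms can first be merged, so the size bound does not depend on the alphabet.

A *segment* is a well-matched finite word followed by one return. An infinite word is *admissible* if it has finitely many unmatched returns. It then factors uniquely into finitely many segments and a word without unmatched returns.

**Definition 3 (Gate).** A *gate* of an NVPA is an initial state or the target of a $\bot$-return.

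The next lemma refines Theorem 1(b). Its bound on the number of gates does not involve $M$.

**Lemma 1.** Let $\varphi$ be an LTL formula over NVPAs of total size $M$ that have $N$ gates in total. There is an NVPA of size $2^{\mathrm{poly}(M+|\varphi|)}$, with at most $2^{N+|\varphi|}$ gates, that agrees with $\varphi$ on admissible words. It can be built within the time bound of Theorem 1(b).

*Proof.* The *type* of an infinite word records the gates from which it is accepted and the subformulas of $\varphi$ that it satisfies. There are at most $2^{N+|\varphi|}$ types. By Theorem 1(b), the words of type $\tau$ are recognized by an NVPA $B_\tau$ of size $2^{\mathrm{poly}(M+|\varphi|)}$.

For a segment $u$, the type of $uv$ depends only on $u$ and the type of $v$. Indeed, a nonempty suffix $u'$ of $u$ has no pending call and ends with an unmatched return. A run on $u'$ from the empty stack therefore ends in a gate with the empty stack. So $u'$ and the type of $v$ determine the gates from which $u'v$ is accepted. This determines the atoms at all positions of $u$, and the other subformulas follow by backward induction.

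Take the disjoint union of the $B_\tau$. For each type add a state $\tau$, with the outgoing transitions of the initial states of $B_\tau$. Replace every $\bot$-return into a state $p$ by $\bot$-returns into all $\tau'$ such that some word of type $\tau'$ was accepted from $p$. Theorem 1(a) decides this condition. The initial states are the types containing $\varphi$. Only the added states can be gates.

We show that an admissible word $w$ is accepted from $\tau$ exactly when it has type $\tau$, by induction on its number of unmatched returns. If there are none, no modified transition is used. Otherwise write $w=uv$ with $u$ a segment.

If $w$ has type $\tau$, follow an accepting run of $B_\tau$ through $u$ and redirect its last transition to the type of $v$. The induction hypothesis completes the run.

Conversely, suppose that an accepting run from $\tau$ reaches $\tau'$ after $u$. By induction $v$ has type $\tau'$. By construction $B_\tau$ accepts $uv'$ for some $v'$ of type $\tau'$. The words $uv$ and $uv'$ have the same type, so $w$ has type $\tau$. ∎

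### 4.2 Automata for One Formula

Information about inner formulas will be stored in tags on the stack. For components, we also store information in the pattern.

**Definition 4 (Decoration).** A *decoration* consists of a pushdown alphabet $\Omega$, a finite set $D$ of tags, a tag $d_0$, and functions $\delta$ and $\lambda$, used as follows.

A decorated stack is a sequence of *frames* $(\gamma,d)\in\Gamma\times D$. Its tag is that of its top frame, or $d_0$ if it is empty. A *path along* $w\in\Omega^\omega$ is a path of $\mathcal P$ with decorated stacks, whose pattern is the sequence of types of the letters of $w$. If step $t$ pushes $\gamma$ onto a stack with tag $d$, the new frame is $(\gamma,\delta(w(t),d,\gamma))$. The label at time $t$, in control state $s$ with tag $d$, is $\lambda(w(t),d,s)$.

Formulas without tests are evaluated as before, with all paths taken along the same $w$. The *encoding* of an environment lists, at position $t$, the letter $w(t)$ and, for each path, its control state, its tag, and the symbol pushed or popped at step $t$. Encodings are admissible, and their suffixes are encodings.

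**Lemma 2.** Let $\psi\in\mathcal E_k$ have no tests and size at most $m$, and let $|D|^m$ be $j$-bounded, where $j+k\le H$. There is an NVPA $A_\psi$ that accepts the encoding of an environment exactly when the environment satisfies $\psi$. Its size is $(j+k-1)$-bounded, and its number of gates is $(k-1)$-bounded. It can be built in time polynomial in $|\Omega|$ and a $(j+k-1)$-bounded quantity.

The proof, in Appendix A, alternates Lemma 1 with a product construction for $\exists$. After an unmatched return, a quantified path has the same stack as the path from which it branched. Its tag can then be read from the input, so gates need not store tags.

Now let $\psi$ be closed, so that $A_\psi$ reads a single path. Let $X$ be the set of pairs $(g,s)$ with $g$ a gate and $s\in S$. Let $X_s$ consist of the pairs $(g,s)$ with $g$ initial. For a decorated stack $\alpha$, put
$$W(\alpha,w)=\{(g,s)\in X:\text{ some path along $w$ from $(s,\alpha)$ is accepted from $g$}\}.$$
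Thus $W(\alpha,w)$ meets $X_s$ exactly when some path along $w$ from $(s,\alpha)$ satisfies $\psi$.

For $x=(g,s)$ and $y=(g',s')$, define two languages over $\Omega$.

- $R_{d,x}$ contains the words without unmatched returns along which some path, starting in $s$ with tag $d$, is accepted from $g$.
- $R_{d,\gamma,x,y}$ contains the words $uv$, with $u$ a segment, for which the following holds. Some finite path along $u$ leads from $s$ with top frame $(\gamma,d)$ to $s'$, and $A_\psi$ can go from $g$ to $g'$ on its encoding. The suffix $v$ is arbitrary.

Neither condition depends on the rest of the stack. Each language has an NVPA of $(j+k-1)$-bounded size, which guesses the path and simulates $A_\psi$.

Let $d$ be the tag of $\alpha$. Cutting a path and a run after the first unmatched return gives
$$x\in W(\alpha,w)\iff w\in R_{d,x}\ \text{ or }\ \exists y\in W(\alpha',v).\ w\in R_{d,\gamma,x,y}.\tag{1}$$
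The second alternative applies only when $\alpha=(\gamma,d)\alpha'$ and $w=uv$ with $u$ a segment.

### 4.3 Algorithms for Blocks and Components

**Theorem 2.** Model checking nsHCTL\* sentences of block weight at most $H$ takes time $\exp_{H-1}(n^{O(m)})$.

*Proof.* Let $\Omega=\{\mathsf{call},\mathsf{int},\mathsf{ret}\}$. We process the blocks from the inside out, replacing tests by fresh propositions. For each block $b$ we define a decoration that assigns tags to every plain stack $\alpha$ and gives these propositions their correct values. Section 4.2 then supplies $X^b$, $W^b$ and the languages $R^b$. Put
$$V^b(\alpha)=\bigcup_w W^b(\alpha,w).$$
Then $(s,\alpha)\models b$ exactly when $V^b(\alpha)$ meets $X^b_s$.

The tag of $\alpha$ for $b$ is the tuple $d^b(\alpha)$ of the sets $V^{b'}(\alpha)$, over all blocks $b'$ properly inside $b$. The set $D$ consists of all tuples of subsets of the $X^{b'}$. A tag and a control state determine the tests of $b$, which defines $\lambda$.

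To define $\delta$, note that $u$ and $v$ in (1) can be chosen independently. Hence, with $d=d^{b'}(\gamma\alpha)$,
$$x\in V^{b'}(\gamma\alpha)\iff R^{b'}_{d,x}\ne\emptyset\ \text{ or }\ \exists y\in V^{b'}(\alpha).\ R^{b'}_{d,\gamma,x,y}\neq\emptyset .$$
For the empty stack only the first alternative applies. We decide these emptiness questions by Theorem 1(a). Applying the recurrence to the innermost blocks first, we obtain $d^b(\varepsilon)$, and we obtain $d^b(\gamma\alpha)$ from $\gamma$ and $d^b(\alpha)$. This gives $d_0$ and $\delta$.

Suppose that $b$ has level $k$. Let $j$ be the largest level properly inside it, with $j=0$ if there is none. If $j=0$, there is one tag. Otherwise every $|X^{b'}|$ is $(j-1)$-bounded by Lemma 2, whatever is nested inside $b'$. In both cases $|D|^m$ is $j$-bounded. So $b$ is processed in $(j+k-1)$-bounded time, and $j+k\le H$. Finally, we evaluate the outermost blocks at $c_{\rm in}$. ∎

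For components we cannot take a union over patterns. We instead annotate the common pattern with the memberships needed in (1), and verify all annotations together at the end.

**Theorem 3.** Model checking sHCTL\* sentences of component weight at most $H$ takes time $\exp_{H}(n^{O(m)})$.

*Proof.* It suffices to treat a sentence $E\psi$. In each component, replace each maximal inner component by a fresh proposition, indexed by the variable most recently quantified at that occurrence. We process components from the inside out, obtaining $X^b$, $W^b$ and the languages $R^b$ for each component $b$.

*Annotations.* For each language $R$ of $b$, add two bits $R$ and $R^+$ to the letters of $\Omega$. Automata built earlier ignore the new bits. A word $w$ is *correct* if the following hold at every time $t$.

- Bit $R$ is set exactly when $w[t:]\in R$.
- Bit $R^+$ is set exactly when step $t$ is a call, has a matching return at some step $t'$, and bit $R$ is set at time $t'+1$.

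The languages of $b$ consult only bits of components properly inside $b$. Each pattern therefore has exactly one correct annotation.

*Tags.* Associate a set $Y^b\subseteq X^b$ with each frame and each component $b$. The tag of a frame for $b$ consists of its stack symbol and the sets $Y^{b'}$ for all $b'$ properly inside $b$. If there is no such $b'$, we use a single tag. The empty stack has a dummy symbol and empty sets.

Given the current letter, the top symbol $\gamma$, its tag $d$ for $b$, and its set $Y^b$, define
$$F^b=\{x:\text{bit $R^b_{d,x}$ is set, or bit $R^b_{d,\gamma,x,y}$ is set for some }y\in Y^b\}.$$
Define $F^{b,+}$ in the same way from the bits $R^+$. A call gives its new frame the set $Y^b=F^{b,+}$. The proposition for $b$ holds in control state $s$ when $F^b$ meets $X^b_s$. These rules define $\delta$ and $\lambda$ for the enclosing components.

*Correctness.* Consider a path from $c_{\rm in}$ along a correct word $w$, and let $\alpha_t$ be its stack at time $t$. We claim:

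1. A frame that is pushed onto $\alpha$ and popped at step $t'$ has $Y^b=W^b(\alpha,w[t'+1:])$.
2. At time $t$ we have $F^b=W^b(\alpha_t,w[t:])$.

For the first claim, use induction on the time $t$ of the push. At time $t'+1$ the stack is $\alpha_t$ again. Apply (1) at that time, using the claim for the top frame of $\alpha_t$ if that frame is ever popped. The result is the value of $F^{b,+}$ at time $t$. The second claim follows from the first and (1) at time $t$.

It follows, by induction on nesting, that each fresh proposition has the truth value of its component. Indeed, a path quantified inside $b$ branches off a path from $c_{\rm in}$. With the common prefix attached, it is itself a path from $c_{\rm in}$ along $w$, so its inner propositions are correct. The second claim and Lemma 2 then give the correct value for $b$.

*Complexity.* Let $b$ have level $k$, and let $j$ be the largest level properly inside it, or $0$. As in Theorem 2, $|D|^m$ is $j$-bounded and $|X^b|$ is $(k-1)$-bounded. Hence the number of languages $R$ and the total size of their automata are $(H-1)$-bounded, and $|\Omega|$ is $H$-bounded.

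Correctness of $w$ has the form $\mathsf G\bigwedge(\text{bit}\leftrightarrow\text{NVPA})$. By Theorem 1(b) it is recognized by an NVPA of $H$-bounded size. A second NVPA checks that the pattern belongs to a path from $c_{\rm in}$ and that $\psi$ holds at time $0$. Since $\psi$ is a Boolean combination of components, the latter is a condition on $w(0)$. We test the intersection for emptiness. ∎

## 5 Lower Bound

Both algorithms are optimal, however the weight is divided between the outer and the inner formula.

**Theorem 4.** Let $k\ge1$ and $j\ge0$, where $j=0$ means that there is no inner formula.

(a) Suppose $k+j\geq 2$. Model checking is $(k+j)$-EXPTIME-hard for nsHCTL\* sentences consisting of a block of level $k$ that contains one block of level $j$. For some fixed such sentence it is $(k+j-1)$-EXPTIME-hard.

(b) Model checking is $(k+j+1)$-EXPTIME-hard for sHCTL\* sentences $E(\psi_1\wedge\neg\psi_2)$, where $\psi_1$ is a single component of level $1$, and $\psi_2$ is a component of level $k$ that contains one component of level $j$. For some fixed such sentence it is $(k+j)$-EXPTIME-hard.

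*Proof (Sketch).* The system explores a computation tree of an alternating Turing machine and keeps the current branch on its stack. Checking a branch requires comparing letters that are a very large distance apart. A counter with $L$ bits measures the distance $L2^L$, so one level of quantification turns a test for $L$-bit counters into a test for $L2^L$-bit counters.

The inner formula applies this step $j$ times, using paths that pop the current stack. The outer formula can then recognize, by an atomic test, a path that has pushed a long counter. It applies the same step to pushed words, $k-1$ more times in (a) and $k$ more times in (b). Appendix B gives the complete proof. ∎

Theorems 2–4 give the table in Section 1. For its second and fourth rows, take $H=2k$ and $j=k$. Taking $j=0$ in Theorem 4(a) gives the following.

**Corollary 1.** For every $k\ge2$, some fixed sHCTL\* sentence of formula complexity $2k-1$ has a $(k-1)$-EXPTIME-complete model checking problem.

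## 6 Conclusions

Stack-aware model checking remains decidable when pattern quantifiers are nested, provided that each governs a closed formula. Within sHCTL\* itself, the bound of [2] becomes elementary when all components have bounded level. In both settings the cost is determined by the two largest levels along a chain of nested formulas. By Theorem 4 and the time hierarchy theorem, none of the resulting towers can be shortened.

## A Proof of Lemma 2

We show by induction on $i$ that formulas in $\mathcal T_i$, and then formulas in $\mathcal E_{i+1}$, have automata of $(j+i)$-bounded size with an $i$-bounded number of gates.

**Formulas in $\mathcal T_0$.** The standard translation [15] gives a Büchi automaton with $2^{O(m)}$ states. It obtains labels from the input through $\lambda$ and ignores its stack.

**Formulas in $\mathcal T_i$, $i\geq1$.** Such a formula is an LTL combination of at most $m$ formulas in $\mathcal E_i$. Apply Lemma 1 to their automata. The result is correct because encodings are admissible and closed under suffixes.

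**Formulas in $\mathcal E_{i+1}$.** Start with the automata for formulas in $\mathcal T_i$ and apply the following constructions.

*Case $\psi_1\vee\psi_2$.* Take the disjoint union. Sizes add, and so do numbers of gates.

*Case $\mathsf X\psi_1$.* A fresh initial state reads one letter and enters an initial state of $A_{\psi_1}$. If that letter is a call, it pushes a fresh symbol. A return that pops this symbol is treated as a $\bot$-return of $A_{\psi_1}$. This adds one state, one stack symbol and at most one gate.

*Case $\exists\pi_{r+1}.\psi_1$.* The automaton guesses a path $\sigma_{r+1}$ and runs $A_{\psi_1}$ on the input extended by that path. Its states are triples $(q,s,d)$, where $q$ is a state of $A_{\psi_1}$, $s$ is the guessed control state, and $d\in D\cup\{\circ\}$. A triple is accepting when $q$ is.

The value $\circ$ is used exactly when the automaton's stack is empty. At those times $\sigma_r$ and $\sigma_{r+1}$ have the same decorated stack, namely a suffix of their common initial stack. The tag of $\sigma_{r+1}$ is then read from the encoding of $\sigma_r$. At all other times it is $d$. A fresh initial state acts as any $(q,s,\circ)$ with $q$ initial and $s$ read from the encoding of $\sigma_r$.

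At each step the automaton chooses a transition of $\mathcal P$ of the required type and a corresponding transition of $A_{\psi_1}$.

- On an internal step it keeps $d$.
- On a call it pushes a triple consisting of the symbol pushed by $A_{\psi_1}$, the symbol pushed by $\mathcal P$, and $d$. It computes the new tag by $\delta$.
- On a matched return it pops such a triple, checks both transitions against it, and restores $d$.
- On a $\bot$-return it requires $\mathcal P$ to pop the symbol popped by $\sigma_r$, simulates a $\bot$-return of $A_{\psi_1}$, and keeps $\circ$.

The guessed paths are exactly the paths along $w$ from $\sigma_r(0)$. The size grows by a factor $\mathrm{poly}(n|D|)$. Apart from the fresh state, every gate has the form $(g,s,\circ)$ with $g$ a gate of $A_{\psi_1}$. So $N$ gates become at most $nN+1$.

At most $m$ constructions are applied. Together they multiply the size by $(n|D|)^{O(m)}$, which is $j$-bounded, and the number of gates by $n^{O(m)}$. This completes the induction. The input alphabets have size $|\Omega|(n|D|)^{O(m)}$, which gives the time bound. ∎

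## B Proof of Theorem 4

Put $r=k+j-1$ in part (a) and $r=k+j$ in part (b), so that $r\ge1$. Given $\ell_0\geq1$, define
$$\ell_{i+1}=\ell_i2^{\ell_i}.$$
Alternating space $\exp_h(\mathrm{poly})$ equals $(h+1)$-EXPTIME [6]. We reduce from acceptance of an input $I$ by a fixed alternating machine $M$, in two versions.

- In the *variable version*, $M$ accepts an $(r+1)$-EXPTIME-complete language and $\ell_0=p(|I|)$.
- In the *fixed version*, $M$ accepts an $r$-EXPTIME-complete language and $\ell_0=\lceil\log_2p(|I|)\rceil$.

In both versions we can choose $M$ and the polynomial $p$ so that $M$ uses fewer than $\ell_r$ cells, including its input. We assume that $M$ has one tape, halts in designated accepting and rejecting states, and otherwise has two moves.

**Local languages.** A *scheme* $\mathcal S$ over a finite alphabet $\Theta$ consists of a first-order definable language $K\subseteq\Theta^*$ containing $\varepsilon$, and relations $V,N\subseteq\Theta^2$. For $L\geq1$, let $\mathcal S[L]$ be the set of $z\in K$ such that, for all positions $x,y$,
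$$y-x=L\Rightarrow(z(x),z(y))\in V,\qquad 0<y-x<L\Rightarrow(z(x),z(y))\in N.$$
For a fixed scheme, $\mathcal S[L]$ has a finite-word LTL formula of size $O(L^2)$. It also has a DFA with $2^{O(L)}$ states, which remembers the last $L$ letters. Reversing $K$, $V$ and $N$ gives a scheme $\mathcal S^{\rm rev}$ for the reversed languages.

**Counters.** Let $\Lambda=\{\sqcup\}\cup\{0,1\}^3$. Write a number $i$ as a word $\hat\imath$ of $L$ letters $(h,b,c)$, as follows. The bits $b$ spell $i\bmod 2^L$, least significant first. The bit $h$ is set only on the first letter. The carry $c$ is set when all earlier bits $b$ of this number are $1$.

Let $\mathcal C[L]$ be the set of finite prefixes of the words $\sqcup^x\,\hat0\,\hat1\,\hat2\cdots$ with $x\geq 0$. These languages come from a single scheme $\mathcal C$.

- $K$ says that the blanks form a prefix, that the first nonblank letter has $h=1$, and that $b=0$ before the second letter with $h=1$. It also says that $c=1$ when $h=1$, and that otherwise $c$ is the conjunction of the preceding $b$ and $c$.
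- $V$ says that if the first letter is $(h,b,c)$, then the second has the form $(h,b\oplus c,\cdot)$.
- $N$ forbids two letters with $h=1$.

**Lemma 3.** For every scheme $\mathcal S$ there is a finite-word LTL formula $\mathrm{bad}_{\mathcal S}$ over $\Theta\times\Lambda$ with the following property. For every $L\geq1$, a nonempty word $z$ lies outside $\mathcal S[L2^L]$ exactly when $\mathrm{bad}_{\mathcal S}(z,z')$ holds for some $z'\in\mathcal C[L]$ of the same length.

*Proof.* Let $x$ be the first nonblank position of $z'$. Let $y$ be the first later position with $h=1$ whose predecessor has $b=c=1$. For $z'\in\mathcal C[L]$, the position $y$ exists exactly when $x+L2^L$ is a position, and then it equals $x+L2^L$. Every position occurs as $x$ for some $z'$.

The formula says that one of the following holds:

- $z\notin K$;
- $y$ exists and $(z(x),z(y))\notin V$;
- $(z(x),z(y'))\notin N$ for some $y'>x$, with $y'<y$ if $y$ exists.

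This condition is first-order and independent of $L$. By Kamp's theorem for finite words (see [8]), it is expressible in LTL. ∎

**Encoding computations.** Write configurations of $M$ as words over the usual alphabet $\Xi$ of tape symbols and state–symbol pairs. A *row* is a word over $\Xi^2$, viewed as two tracks.

Define a scheme $\mathcal M$ over $\Xi^2\cup\{\#,\diamond\}$. The language $K$ contains all words, and $N$ forbids only $(\#,\#)$. The relation $V$ contains $(\#,\#)$, all pairs $((a,b),(b,c))$, and all pairs involving $\diamond$.

For rows $u_0,\dots,u_i$, the word $\#u_0\#\cdots\#u_i\#$ lies in $\mathcal M[L]$ exactly when all rows have length $L-1$ and the first track of each row after $u_0$ equals the second track of the preceding row.

**The pushdown system.** The first step pushes a bottom marker $Z$ and selects one of three modes: *tree*, *data* or *branch*. A fourth mode, *probe*, can be entered later. Popping $Z$ leads to a sink of the current mode, which is labeled $\mathsf{end}$ and has only an internal loop.

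Each control state other than the initial one is labeled by its mode. For a mode $\mu$, put
$$\mu(\pi)=\mathsf{XG}\,\mu_\pi\wedge\mathsf F\,\mathsf{end}_\pi,$$
and call a path satisfying this formula a *$\mu$ path*.

Stack symbols may carry bookkeeping data. The *stack word* of a configuration is its stack above $Z$, read from the bottom up with this data erased. After a push in tree or data mode, the label shows the pushed letter on a track $\mathsf{push}$.

*Tree mode.* The system pushes $\#u_0\#$, where the second track of $u_0$ is the initial configuration on $I$ with any number of trailing blanks. It runs the following procedure on the initial state of $M$, and then pops everything.

> $\mathrm{Visit}(q)$. If $q$ accepts, return. If $q$ rejects, get stuck. Otherwise take one move if $q$ is existential, and both moves in turn if $q$ is universal. For each move taken, push a word $u\#$, checking in the finite control that the second track of $u$ results from its first track by that move. Call $\mathrm{Visit}$ on the state in the second track, and then pop $u\#$.

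The state $q$ and the move are stored with the first letter of $u$. This tells the system when to stop popping and how to resume.

Number the transitions just described, excluding the initial push of $Z$ and the sink loop. Precede the $i$th transition by $i$ internal steps, a push of $\diamond$, and a pop of $\diamond$. Then *a tree path is determined by its pattern*.

Call a tree path *valid* if all its stack words lie in $\mathcal M[\ell_r]$. We have
$$M\text{ accepts }I\iff\text{there is a valid tree path.}\tag{2}$$
Indeed, an accepting computation tree can be traversed with rows of length $\ell_r-1$. Every stack word is then a prefix of a correct sequence of rows, possibly followed by $\diamond$. Conversely, on a valid path the second tracks form a sequence of successive configurations at each call of $\mathrm{Visit}$. Since the procedure terminates, its calls form an accepting computation tree.

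*Data mode.* The system freely pushes letters of $\Lambda$, pops, and takes internal steps. In the fixed version it also maintains the state of the DFA for $\mathcal C[\ell_0]$ on its stack word, saving the old state with each push. It shows $\mathsf{ok}$ when that state is accepting.

*Branch mode.* This mode marks the calls that are pending at a moment of its choice. It repeatedly does one of the following:

- take an internal step;
- push $\bullet$ and show $\mathsf{mark}$;
- push a delimiter, follow any well-matched sequence of steps using a dummy symbol, and pop the delimiter.

At some marked push it also shows $\mathsf{last}$. From then on it follows arbitrary steps, without marks, until it pops $Z$. It cannot pop $\bullet$ or $Z$ before $\mathsf{last}$. This gives the following property.

> **(B)** Fix the pattern of a tree path. Every call except the first is the $\mathsf{last}$ call of some branch path $\beta$ with this pattern. For any such $\beta$, the $\mathsf{push}$ track of a tree or data path with this pattern, read at the marked times of $\beta$, spells its stack word at the time $\mathsf{last}_\beta$. The data paths spell all words over $\Lambda$ of that length.

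*Probe mode.* A probe can take its first step from any non-sink state of the tree and data modes. It may take internal steps, and push and pop a private dummy symbol. It may also pop any other symbol. When that symbol is not $Z$, it shows $\mathsf{mark}$, the popped letter on a track $\mathsf{pop}$, and a freely chosen letter of $\Lambda$ on a track $\mathsf{guess}$. In the fixed version it runs the DFA for $\mathcal C[\ell_0]$ on its guesses, and shows $\mathsf{ok}$ in the sink if the DFA accepts.

A pattern *drains* a configuration if it eventually pops that configuration's entire stack and has only internal steps afterwards.

> **(P)** Let $c$ be a non-sink configuration in tree or data mode, with stack word $z$. The patterns of probe paths from $c$ are exactly those that drain $c$. Probe paths from $c$ with the same pattern have the same marked times. At those times their $\mathsf{pop}$ tracks spell the reverse of $z$, and their $\mathsf{guess}$ tracks range over all of $\Lambda^{|z|}$.

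The system can be constructed in polynomial time. In particular, the DFA is used only when $\ell_0$ is logarithmic. The set of propositions depends only on $M$.

**Reading marked positions.** For a finite-word LTL formula $\varphi$, write $\mathsf m=\mathsf{mark}_\pi$ and define
$$\langle\varphi\rangle_\pi=\neg\mathsf m\ \mathsf U\ (\mathsf m\wedge\varphi^*).$$
The translation $^*$ preserves atoms and Boolean connectives, and
$$(\mathsf X\varphi)^*=\mathsf X\langle\varphi\rangle_\pi,\qquad
(\varphi_1\mathsf U\varphi_2)^*=(\mathsf m\to\varphi_1^*)\ \mathsf U\ (\mathsf m\wedge\varphi_2^*).$$
This formula has linear size and evaluates $\varphi$ on the marked times of $\pi$. It is false if there are none.

**The inner formula.** Suppose $j\geq1$. We define $\mathrm{cnt}_i(\pi)$ to say that the guess of a probe path $\pi$, assumed nonempty, lies in $\mathcal C[\ell_i]$.

In the fixed version, $\mathrm{cnt}_0(\pi)=\mathsf F\,\mathsf{ok}_\pi$. In the variable version, it is $\langle\varphi_0(\mathsf{guess}_\pi)\rangle_\pi$, where $\varphi_0$ is the LTL formula for $\mathcal C[\ell_0]$. Put
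$$\mathrm{cnt}_{i+1}(\pi)=\neg\exists\pi'.\big(\mathrm{probe}(\pi')\wedge\mathrm{cnt}_i(\pi')\wedge\langle\mathrm{bad}_{\mathcal C}(\mathsf{guess}_\pi,\mathsf{guess}_{\pi'})\rangle_\pi\big).$$
All these quantifiers start at the same configuration and use the same pattern. By (P), Lemma 3 and induction, the formulas have the stated meaning. Moreover $\mathrm{cnt}_i\in\mathcal T_i$.

For $\mathcal S\in\{\mathcal C,\mathcal M\}$, put
$$\mathrm{Out}_{\mathcal S}=\exists\pi.\big(\mathrm{probe}(\pi)\wedge\mathrm{cnt}_{j-1}(\pi)\wedge\langle\mathrm{bad}_{\mathcal S^{\rm rev}}(\mathsf{pop}_\pi,\mathsf{guess}_\pi)\rangle_\pi\big).$$
This closed formula has level $j$ and contains no other component. Under any draining pattern, it holds exactly when the current stack word lies outside $\mathcal S[\ell_j]$. It is false at $c_{\rm in}$ and at the tree and data sinks, where no probe starts.

In part (a), let $\mathrm{out}_{\mathcal S}(\pi)$ be the test $[E\,\mathrm{Out}_{\mathcal S}]_\pi$. In part (b), let it be $\mathrm{Out}_{\mathcal S}$ itself. We will place it only where $\pi$ is the most recently quantified variable and denotes a data path, whose remaining pattern is draining. In both parts, therefore, $\mathrm{out}_{\mathcal S}(\pi)$ says that the current stack word of $\pi$ lies outside $\mathcal S[\ell_j]$.

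**The outer formula.** Fix the pattern of a tree path and a branch path $\beta$ with that pattern. For $i\ge j$, we define $\mathrm{Cnt}_i(\pi)$ to say that the stack word of a data path $\pi$ at the time $\mathsf{last}_\beta$ lies in $\mathcal C[\ell_i]$. If $j\ge1$, put
$$\mathrm{Cnt}_j(\pi)=\mathsf F\big(\mathsf{last}_\beta\wedge\neg\mathrm{out}_{\mathcal C}(\pi)\big).$$
If $j=0$, use $\mathsf F(\mathsf{last}_\beta\wedge\mathsf{ok}_\pi)$ in the fixed version and $\langle\varphi_0(\mathsf{push}_\pi)\rangle_\beta$ in the variable version. Then put
$$\mathrm{Cnt}_{i+1}(\pi)=\neg\exists\pi'.\big(\mathrm{data}(\pi')\wedge\mathrm{Cnt}_i(\pi')\wedge\langle\mathrm{bad}_{\mathcal C}(\mathsf{push}_\pi,\mathsf{push}_{\pi'})\rangle_\beta\big).$$
These quantifiers are evaluated at time $0$. By (B), Lemma 3 and induction, the formulas have the stated meaning. With the inner formula counted as an atom, $\mathrm{Cnt}_i\in\mathcal T_{i-j}$.

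If $r>j$, define
$$\begin{aligned}\mathrm{Wrong}(\pi)=\exists\beta.\exists\pi'.\big(&\mathrm{tree}(\pi)\wedge\mathrm{branch}(\beta)\wedge\mathrm{data}(\pi')\wedge\mathrm{Cnt}_{r-1}(\pi')\\&\wedge\langle\mathrm{bad}_{\mathcal M}(\mathsf{push}_\pi,\mathsf{push}_{\pi'})\rangle_\beta\big).\end{aligned}$$
This formula is in $\mathcal E_{r-j}$. Every nonempty stack word of a path occurs immediately after a call. So, by (B) and Lemma 3, $\mathrm{Wrong}(\pi)$ says that $\pi$ is a tree path that is not valid.

**The sentences.** In part (a) with $k=1$, we have $r=j$ and use
$$E\,\exists\pi.\big(\mathrm{tree}(\pi)\wedge\mathsf G\,\neg\mathrm{out}_{\mathcal M}(\pi)\big).$$
In part (a) with $k\ge2$, we have $r-j=k-1$ and use
$$E\,\exists\pi.\big(\mathrm{tree}(\pi)\wedge\neg\mathrm{Wrong}(\pi)\big).$$
Each sentence has outer level $k$ and asserts that a valid tree path exists.

In part (b), we have $r-j=k$ and use
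$$E\,\big((\exists\pi.\,\mathrm{tree}(\pi))\wedge\neg\exists\pi.\,\mathrm{Wrong}(\pi)\big).$$
Its components are $\exists\pi.\,\mathrm{tree}(\pi)$, of level $1$; $\exists\pi.\,\mathrm{Wrong}(\pi)$, of level $k$; and, if $j\geq1$, one occurrence of $\mathrm{Out}_{\mathcal C}$, of level $j$. Every other quantified subformula has a free variable. Since a pattern has at most one tree path, this sentence also asserts that a valid tree path exists.

By (2), the system satisfies the sentence exactly when $M$ accepts $I$. In the variable version the sentence has size $O(\ell_0^2)$, which proves $(r+1)$-EXPTIME-hardness. In the fixed version it depends only on $M$, $k$ and $j$, which proves $r$-EXPTIME-hardness for a fixed sentence. ∎
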